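# Quadratic and Exponential Lower Bounds on the Number of LMIs in Clique-Wise Design of Static Distributed Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**—This study determines how far linear matrix inequality (LMI) conditions for static distributed state feedback can be merged, for discrete-time systems with scalar agents. Every partition of the communication graph into cliques gives a block-diagonal LMI. We ask how many convex programs, of any size, are needed to return a stabilizing gain whenever one of these LMIs is feasible. Suppose that the plant enters each program continuously through a strict LMI and that the gain is recovered continuously. Then one program suffices if and only if the graph is a disjoint union of cliques. On connected graphs with $N$ nodes and bounded degree, with unrestricted plant couplings, $\Theta(N^2)$ programs are necessary and sufficient. On the same graphs the number is $2^{\Theta(N)}$ for programs of the customary form, where $K=ZG^{-1}$, the plant enters only through $AG+BZ$, and the sign convention of the input is immaterial. No complexity assumption is used.

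## I. INTRODUCTION

A communication graph imposes a sparsity pattern on a feedback gain, and this makes stabilization nonconvex. The standard remedy is to solve a convex restriction. Examples are block-diagonal Lyapunov matrices, extended LMIs [3], sparsity invariance [4], [5], and clique-wise decomposition [2].

These restrictions need not be comparable, so it is desirable to merge them. Fushimi, Watanabe and Sakurama [1] merged the extended and clique-wise LMIs. They derived a nonconvex condition [1, Lemma 6] and restricted it to a single LMI containing both methods [1, Theorem 1]. They left open how to convexify the first condition less conservatively, and how to select the cliques.

Several limits on convexification are known. The set of stabilizing sparse gains can have exponentially many components [6]. Lee [7] identified the largest slack structures for which $Z=KG$ preserves convexity, and showed that contractibility decides whether an LMI can describe *all* solutions under specified reformulation rules. These results leave room for a program that returns just *one* gain for each solvable plant. Static output feedback is NP-hard [8], [9], but hardness results concern efficient algorithms and assume P ≠ NP.

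In this paper, we count convex programs of arbitrary size that need to return only one gain. They must succeed only on plants that a block-diagonal LMI already solves for some partition into cliques. All such plants satisfy the nonconvex condition of [1], so the lower bounds bear on both questions of [1]. For scalar agents and the two classes of programs defined in Section II, the contributions are as follows.

1. One convex design suffices exactly when the graph is a disjoint union of cliques. Consequently, every one-program method that matches the block-diagonal LMI on such graphs can lose feasibility when a link is *added*.
2. On connected graphs of bounded degree, the optimal number of convex designs is $\Theta(N^2)$, although the gain has only $O(N)$ entries.
3. On the same graphs, the optimal number of designs of the form used in [1] is $2^{\Theta(N)}$. Enumerating the partitions is therefore optimal in this class, up to the constant in the exponent.

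Counting continuous branches of a solution is an idea of Schwarz, which Smale [10] applied to root finding. The covering theorems we use are classical. The new ingredients are the families of plants.

Section II states the problem, and Section III collects the tools. Section IV proves the bounds. Sections V and VI give an $H_\infty$ consequence and an explicit example.

*Notations:* A matrix or polynomial is Schur if its eigenvalues or roots lie in the open unit disk. The $i$th unit vector is $e_i$, and $\ast$ denotes a block determined by symmetry. The digraph of a matrix $A$ has an arc $i\to j$ of weight $A_{ji}$ whenever $A_{ji}\ne0$.

## II. PROBLEM STATEMENT

Let $\mathcal G=(\mathcal N,\mathcal E)$ be an undirected graph on $N$ agents, each with one state and one input:
$$x(k+1)=Ax(k)+Bu(k),\qquad u(k)=Kx(k),\quad K\in\mathcal S. \tag{1}$$
Here $\mathcal S$ consists of the matrices with $K_{ij}=0$ for all distinct nonadjacent $i,j$. As in [1], the plant $p=(A,B)\in\mathbb R^{2N^2}$ need not be sparse. Let $\mathcal K_{\rm all}(p)$ be the set of $K\in\mathcal S$ for which $A+BK$ is Schur. Let $\mathcal P_{\rm all}$ be the set of plants for which it is nonempty.

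A *clique selection* is a partition $\pi$ of $\mathcal N$ into cliques. It may leave some links unused. Let $\mathcal S_\pi\subset\mathcal S$ be the matrices that are block diagonal with respect to $\pi$. The LMI
$$\begin{bmatrix}Q&\ast\\AQ+BZ&Q\end{bmatrix}\succ0,\qquad Q,Z\in\mathcal S_\pi, \tag{2}$$
is feasible exactly when some $K\in\mathcal S_\pi$ has a closed-loop Lyapunov matrix in $\mathcal S_\pi$. Let $\mathcal P_{\rm sel}$ be the set of plants for which (2) is feasible for some $\pi$.

We recall the conditions of [1] for the maximal cliques, which is the choice recommended there. Let $E$ stack, clique by clique, the rows of $I$ indexed by each maximal clique. Put
$$E^+=(E^\top E)^{-1}E^\top,\quad U=I-EE^+,\quad W={\rm blkdiag}(U,U),$$
and $\tilde A=EAE^+$, $\tilde B=EBE^+$. The variables are clique-wise block-diagonal matrices $\tilde G,\tilde Z$, a matrix $\tilde Q\succ0$, and $\rho\in\mathbb R$. With
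$$\Psi=\begin{bmatrix}\tilde G+\tilde G^\top-\tilde Q&\ast\\ \tilde A\tilde G+\tilde B\tilde Z&\tilde Q\end{bmatrix},\qquad \tilde H={\rm blkdiag}(\tilde G,\tilde G),$$
the nonconvex condition and its convex restriction are
$$\Psi+\rho\tilde H^\top W\tilde H\succ0, \tag{3}$$
$$\Psi+\rho W\succ0,\qquad \tilde G^\top U+U\tilde G\succeq\eta U,\quad\eta>0. \tag{4}$$
By [1, Lemma 6 and Theorem 1], each implies that $\tilde G$ is nonsingular and $E^+\tilde Z\tilde G^{-1}E\in\mathcal K_{\rm all}(p)$. Let $\hat{\mathcal P}$ be the set of plants for which (3) is feasible.

We consider two classes of possible improvements of (4).

**Definition 1.** A *convex design* consists of:

- a finite-dimensional convex set $\Xi$, independent of the plant;
- a symmetric matrix $F(p,\xi)$, continuous in $(p,\xi)$ and affine in $\xi\in\Xi$;
- a continuous map $\Phi(p,\xi)\in\mathcal K_{\rm all}(p)$, defined on the pairs with $F(p,\xi)\succ0$.

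It *solves* $p$ if $F(p,\xi)\succ0$ for some $\xi\in\Xi$.

Neither the size of the LMI nor the change of variables is restricted. Equalities and nonstrict inequalities that do not involve the plant are absorbed into $\Xi$.

**Definition 2.** A *linearizing design* is a convex set $\mathcal L$ of triples $(G,Z,Y)$ of $N\times N$ matrices, invariant under $(G,Z,Y)\mapsto(G,-Z,Y)$. For each triple, $G$ is nonsingular, $ZG^{-1}\in\mathcal S$, and $YG^{-1}$ is Schur. It *solves* $(A,B)$ if it contains a triple with $Y=AG+BZ$.

Auxiliary variables are allowed, since they can be projected out. The invariance means that replacing $u$ by $-u$ does not affect the method. The LMI (2) belongs to both classes.

**Problem 1.** For a set $\mathcal X$ of plants, let $\nu(\mathcal X)$ be the least number of convex designs such that every plant in $\mathcal X$ is solved by at least one of them. Define $\nu_{\rm lin}(\mathcal X)$ in the same way with linearizing designs. Estimate these numbers for $\mathcal P_{\rm sel}$ and $\hat{\mathcal P}$.

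## III. PRELIMINARIES

The first lemma places the results of [1] in this framework.

**Lemma 1.** Condition (4) defines both a convex design and a linearizing design. Moreover, $\mathcal P_{\rm sel}\subset\hat{\mathcal P}\subset\mathcal P_{\rm all}$.

*Proof.* See the Appendix. ∎

We use three classical covering theorems.

**Lemma 2.**

(a) (Lebesgue; see [11].) If finitely many relatively open sets cover an $m$-cube and none meets two opposite faces, then some point lies in $m+1$ of them.

(b) (Open form of the KKM lemma [12].) Suppose that relatively open sets $O_1,\dots,O_q$ cover the simplex $\{\lambda\in\mathbb R^q:\lambda\ge0,\ \sum_j\lambda_j=1\}$, with $O_j\subset\{\lambda_j>0\}$. Then they have a common point.

(c) (Ostrand [13].) Every open cover of an open subset of $\mathbb R^r$ has an open refinement consisting of $r+1$ families, each of pairwise disjoint sets.

Let $p(\lambda)$ be a continuous family of plants on a metric space $\Lambda$. A *label* is a locally constant function, with finitely many values, on $\{(\lambda,K):K\in\mathcal K_{\rm all}(p(\lambda))\}$.

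**Lemma 3.** Suppose that $\nu$ convex designs together solve a labeled family. Then $\Lambda$ has an open cover $(O_j)$, indexed by the label values, such that no point lies in more than $\nu$ sets. For each $\lambda\in O_j$, the plant $p(\lambda)$ has a stabilizing gain with label $j$.

*Proof.* Suppose design $i$ solves $p(\lambda)$. Its feasible set is convex, hence connected, so all gains it returns have the same label $\ell_i(\lambda)$. A feasible $\xi$ remains feasible near $\lambda$, and its gain varies continuously. Thus $\ell_i$ is locally constant on an open domain. Take $O_j=\bigcup_i\ell_i^{-1}(j)$. ∎

Induced paths of $\mathcal G$ are *separated* if they are disjoint and no edge joins two of them. Let $m_3$ and $m_5$ be the largest numbers of separated induced paths with three and five nodes, respectively.

We next turn separated five-node paths into *switches*. The second and fourth nodes of switch $s$ are its *gates* $s^+$ and $s^-$. Its three inner nodes are *live*, and its two end nodes are not. Further live nodes may be taken from separated paths not used as switches. A *switch plant* has the following form.

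- The matrix $A$ is zero outside the live rows and columns. Its block on the inner nodes of each switch is a multiple of
$$\Gamma=\begin{bmatrix}-1&1&0\\-1&1&-1\\0&1&-1\end{bmatrix}.$$
- The column of $B$ belonging to an end node of a switch equals the column of $A$ belonging to the adjacent gate. All other columns of $B$ are zero.

An end node can read only one live state, namely its gate. Hence, for $K\in\mathcal S$, the non-live rows of $A+BK$ vanish. Its live block is that of $A$ multiplied on the right by a diagonal matrix $D$. The entry of $D$ at gate $s^\pm$ is $\theta_s^\pm=1+K_{\alpha,s^\pm}$, where $\alpha$ is the adjacent end node. The other diagonal entries are $1$.

For $D_s={\rm diag}(\theta_s^+,1,\theta_s^-)$, expansion in principal minors gives
$$\det(I-\zeta\Gamma D_s)=1+(\theta_s^++\theta_s^--1)\zeta+\theta_s^+\theta_s^-(\zeta^2+\zeta^3). \tag{5}$$
A *setting* $\sigma$ makes one gate of each switch *open* ($\theta=1$) and the other *closed* ($\theta=0$). Write $D^\sigma$ for the resulting matrix.

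**Lemma 4.** Fix a setting.

(a) The submatrix of $D_s(I-\zeta\Gamma D_s)^{-1}$ on the two gates is $(1-\zeta)\,{\rm diag}(\theta_s^+,\theta_s^-)$.

(b) Suppose that every cycle in the digraph of the live closed-loop block stays within a pair formed by an open gate and its middle node. Then the plant is in $\mathcal P_{\rm sel}$, with a gain that uses only the inputs adjacent to closed gates.

*Proof.* The column of $\Gamma D_s$ at the closed gate is zero. Its block on the open gate and the middle node, in this order, is $\left[\begin{smallmatrix}-1&1\\-1&1\end{smallmatrix}\right]$, whose square is zero. This gives (a).

For (b), let $\pi$ pair each open gate with its middle node and each closed gate with its end node. Leave the other nodes single. Put $K_{\alpha,s^\pm}=-1$ at the closed gates and zero elsewhere, so that $K\in\mathcal S_\pi$. After reordering, $A+BK$ is block triangular. Its diagonal blocks are nilpotent, and each lies within a clique of $\pi$. A block-diagonal scaling makes the off-diagonal blocks arbitrarily small, so there is a Lyapunov matrix in $\mathcal S_\pi$. ∎

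## IV. MAIN RESULT

We first determine when one program is enough.

**Theorem 1.** For every graph, $\nu(\mathcal P_{\rm sel})\ge m_3+1$. Moreover, the following are equivalent:

1. $\nu(\mathcal P_{\rm sel})=1$.
2. $\nu(\hat{\mathcal P})=1$.
3. $\mathcal G$ is a disjoint union of cliques.

*Proof.* We begin with the path $1-2-3$. Disconnected sections of the set of stable cubics are well known (see [7]). We move such a section so that each branch disappears in turn, and realize the branches by two clique selections.

For a row $a=(a_0,a_1,a_2)$, let $C(a)$ be the companion matrix with last row $-a$. By the Jury test, its characteristic polynomial $z^3+a_2z^2+a_1z+a_0$ is Schur exactly when
$$|a_0+a_2|<1+a_1,\qquad |a_1-a_0a_2|<1-a_0^2. \tag{6}$$
For $\lambda\in[-4,4]$, let $v_\lambda=(-\lambda,1,0)^\top$ and consider the plane $av_\lambda=1$. On this plane, (6) implies
$$a_0(a_2-a_0-\lambda)>0. \tag{7}$$
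Thus a Schur point has $a_0\ne0$. Since also $|a_2-a_0|<4$, it has $a_0>0$ if $\lambda=-4$, and $a_0<0$ if $\lambda=4$.

The rows
$$a^\pm(\lambda)=(\pm\tfrac18,\ 1\pm\tfrac\lambda8,\ \pm1)$$
lie in the plane. The row $a^+$ satisfies (6) for $\lambda\le0$, and $a^-$ does so for $\lambda\ge0$. Indeed, on these intervals $|a_0+a_2|=9/8$, $1+a_1\ge3/2$, and $a_1-a_0a_2\in[3/8,7/8]$. On each interval, let $P^\pm_\lambda\succ0$ be the continuous solution of $P-C(a^\pm)^\top PC(a^\pm)=I$.

We need a continuous nonsingular matrix $T_\lambda=[t_1,t_2,v_\lambda]$ such that:

- for $\lambda\le0$, both $t_1$ and $t_2$ are $P^+_\lambda$-orthogonal to $v_\lambda$;
- for $\lambda\ge0$, the vector $t_1$ is $P^-_\lambda$-orthogonal to $t_2$ and $v_\lambda$.

At $\lambda=0$, choose $t_1\ne0$ orthogonal to $v_0$ in both inner products. Then choose $t_2\ne0$ that is $P_0^+$-orthogonal to $v_0$ and $P_0^-$-orthogonal to $t_1$. Each choice imposes two linear equations in $\mathbb R^3$, and the three vectors are independent.

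For other $\lambda$, start from $(I-\lambda e_1e_2^\top)T_0$, whose last column is $v_\lambda$. If $\lambda\le0$, subtract from the first two columns their $P_\lambda^+$-projections onto the last. If $\lambda\ge0$, subtract from the first column its $P_\lambda^-$-projection onto the span of the others. Both operations preserve nonsingularity and change nothing at $\lambda=0$.

Define the controllable plant
$$A_\lambda=T_\lambda^{-1}C(a^-(\lambda))T_\lambda,\qquad B_\lambda=T_\lambda^{-1}e_3e_1^\top.$$
Only the first row $\kappa$ of $K$ matters, and its only constraint is $\kappa_3=0$. The closed loop is
$$T_\lambda^{-1}C(a^--\kappa T_\lambda^{-1})T_\lambda.$$
Since $\kappa T_\lambda^{-1}v_\lambda=\kappa_3$, the attainable coefficient rows are exactly the plane $av_\lambda=1$.

For $\lambda\ge0$, the gain $K=0$ and the Lyapunov matrix $T_\lambda^\top P_\lambda^-T_\lambda$ respect the selection $\{1\},\{2,3\}$. For $\lambda\le0$, the gain with only nonzero row $\kappa=(a^--a^+)T_\lambda$ and the matrix $T_\lambda^\top P_\lambda^+T_\lambda$ respect $\{1,2\},\{3\}$. Hence all these plants lie in $\mathcal P_{\rm sel}$.

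In a general graph, place independent copies on $m_3$ separated paths and set all other entries of $A$ and $B$ to zero. This gives a family in $\mathcal P_{\rm sel}$ over $[-4,4]^{m_3}$. For every $K\in\mathcal S$, the closed-loop spectrum consists of the spectra of the copies, together with zeros. By (7), the vector of signs of the coefficients $a_0$ is a label. No label occurs on two opposite faces. Lemmas 3 and 2(a) give $\nu(\mathcal P_{\rm sel})\ge m_3+1$.

A graph has $m_3=0$ exactly when it is a disjoint union of cliques, so 1) implies 3). For such a graph, $E$ is a permutation matrix and $W=0$, so (3) is itself a convex design. Thus 3) implies 2). Finally, 2) implies 1) by Lemma 1. ∎

It follows that convex design has an unavoidable analogue of Braess's paradox.

**Corollary 1.** Let $N\ge3$, and assign one convex design to each graph on $\mathcal N$. Suppose that on each disjoint union of cliques, the design solves every plant for which (2) is feasible with those cliques. Then some plant is solved on one graph and is no longer solved after one edge is added.

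*Proof.* Take the graph with edges $\{1,2\}$ and $\{2,3\}$. By Theorem 1, its design fails on some $p\in\mathcal P_{\rm sel}$. By assumption, $p$ is solved on one of the two subgraphs with a single edge. ∎

The bound in Theorem 1 is at most linear in $N$. To obtain a quadratic bound, we make the gain select one entry of a matrix of plant parameters.

**Theorem 2.** For every graph, $\nu(\mathcal P_{\rm sel})\ge\lfloor m_5/4\rfloor^2$.

*Proof.* Let $n=\lfloor m_5/4\rfloor$, which we may assume is positive. Use $2n$ separated paths as switches. From $2n$ further paths, take $L=6n$ live nodes $d_1,\dots,d_L$. Throughout, $i\in\{1,\dots,n\}$ and $j\in\{n+1,\dots,2n\}$. Let $\Lambda$ be the simplex with $n^2$ coordinates $\lambda_{ij}$, and put
$$V_{ij}(\lambda)=\max\{0,\,1-n^2\lambda_{ij}\}.$$

Define $A_0(\lambda)$ on the live nodes as follows. It has the block $\Gamma$ on each switch, the arcs $i^+\to j^+$ of weight $V_{ij}(\lambda)$, and these arcs of weight one:
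$$\begin{aligned}
&d_1\to d_2\to\cdots\to d_L,\qquad d_L\to i^+,\qquad j^+\to d_1,\\
&d_L\to1^-\to\cdots\to n^-\to d_1,\\
&d_L\to(n+1)^-\to\cdots\to(2n)^-\to d_1.
\end{aligned}$$
Let $p(\lambda)$ be the switch plant with live block $MA_0(\lambda)$. The constant $M$ will be chosen below.

A *route* leads from $d_L$ to $d_1$ through gates only. The routes are the two chains of minus gates, of weight one, and the paths $d_L\to i^+\to j^+\to d_1$, of weight $V_{ij}$. A route is open in a setting if all its gates are open.

*Step 1: every $p(\lambda)$ lies in $\mathcal P_{\rm sel}$.* Choose $(i,j)$ with $\lambda_{ij}\ge n^{-2}$. Open $i^+$, $j^+$, and the minus gate of every other switch. Both chains are cut, and the only open route has weight $V_{ij}=0$.

Arcs between switches increase the switch index, and closed gates have no outgoing arcs in the closed loop. A cycle not contained in one switch would therefore use the delay line $d_1,\dots,d_L$ and an open route of positive weight. There is none, so Lemma 4(b) applies.

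*Step 2: the characteristic polynomial splits.* Let $A_1$ and $D_1$ be the restrictions of $A_0$ and $D$ to the $6n$ inner switch nodes. Let $b$ be the indicator vector of the gates fed by $d_L$, and $c$ that of the gates feeding $d_1$. Taking the Schur complement of the delay line gives
$$\begin{aligned}
\det(I-\zeta A_0D)&=\det(I-\zeta A_1D_1-\zeta^{L+1}bc^\top D_1)\\
&=f(\zeta)-\zeta^{L+1}g(\zeta),
\end{aligned}\tag{8}$$
where
$$f=\prod_{s=1}^{2n}\det(I-\zeta\Gamma D_s),\qquad g=c^\top D_1\,{\rm adj}(I-\zeta A_1D_1)\,b.$$
The formula for $f$ holds because $A_1$ is block triangular. Since $\deg f\le L$, the two terms of (8) share no power of $\zeta$.

Suppose now that $D=D^\sigma$ for a setting $\sigma$. Then $f=1$ by (5). Write $A_1=\Gamma_1+R$, where $\Gamma_1={\rm blkdiag}(\Gamma,\dots,\Gamma)$, and put $H=D_1(I-\zeta\Gamma_1D_1)^{-1}$. Then
$$g=\sum_{l\ge0}c^\top H(\zeta RH)^l\,b,$$
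and the sum is finite. The arrays $b$, $c$ and $R$ are supported on gates. By Lemma 4(a), $g$ is therefore a sum over the open routes, where a route with $l$ gates and weight $w$ contributes $w\,\zeta^{l-1}(1-\zeta)^l$. Evaluating at $\zeta=1/2$ shows that
$$g=0\ \Longrightarrow\ \text{every open route has weight zero}. \tag{9}$$

*Step 3: every stabilizing gain selects a positive coordinate.* We claim that the following holds for all sufficiently large $M$. Whenever $MA_0(\lambda)D$ is Schur, there is a setting $\sigma$ such that:

- every entry of $D-D^\sigma$ has modulus less than $1/2$;
- some $i^+$ and some $j^+$ are open;
- $\lambda_{ij}>0$ whenever both $i^+$ and $j^+$ are open.

Otherwise, take a sequence of counterexamples with $M\to\infty$. All eigenvalues of $A_0(\lambda)D$ tend to zero, so (8) tends to $1$ coefficientwise. Hence $f\to1$ and $g\to0$ separately.

The first limit forces all eigenvalues of every $\Gamma D_s$ to zero. By (5),
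$$\theta_s^++\theta_s^-\to1,\qquad \theta_s^+\theta_s^-\to0.$$
In particular, $D$ is bounded. Along a subsequence, $D\to D^\sigma$ for a setting $\sigma$, and $\lambda\to\lambda^*$.

By continuity, $g=0$ at $(\lambda^*,D^\sigma)$. By (9), both chains are cut, so some $i^+$ and some $j^+$ are open. Each such pair has $V_{ij}(\lambda^*)=0$, that is, $\lambda^*_{ij}\ge n^{-2}$. All three properties therefore hold late in the subsequence, a contradiction.

*Step 4: counting.* Fix such an $M$. The setting in Step 3 is unique and locally constant in $(\lambda,K)$. Label a stabilizing gain by the lexicographically first pair $(i,j)$ with $i^+$ and $j^+$ open. The cover from Lemma 3 satisfies $O_{ij}\subset\{\lambda_{ij}>0\}$. By Lemma 2(b), all $n^2$ sets have a common point. Thus at least $n^2$ designs are needed. ∎

The next theorem shows that quadratic growth is the worst possible.

**Theorem 3.** For every graph, $\nu(\mathcal P_{\rm all})\le2N^2+1$. Moreover, let $\mathcal X\subset\mathcal P_{\rm all}$ be compact and contained in an affine space of dimension $r$. Then $\mathcal X$ is solved by $r+1$ convex designs whose constraints are linear inequalities with coefficients affine in $(A,B)$, and whose gain is linear in the variables.

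*Proof.* For $K\in\mathcal S$, the plants stabilized by $K$ form an open set, and these sets cover $\mathcal P_{\rm all}$. Apply Lemma 2(c). On the union $O$ of each disjoint family, there is a locally constant choice of stabilizing gain. Use it as $\Phi$, with $F(p,\xi)={\rm dist}(p,\mathbb R^{2N^2}\setminus O)$. This proves the first claim.

For the second, choose affine coordinates in which the given space is $\mathbb R^r\times\{0\}$, and use the maximum norm. By compactness, there is $\varepsilon>0$ such that each closed ball of radius $2\varepsilon$ centered in $\mathcal X$ has a common stabilizing gain in $\mathcal S$. Put $\tau=\varepsilon/(3r+3)$.

For $i=0,\dots,r$, divide $\mathbb R^r$ into cubes using the grid $\varepsilon(\mathbb Z+i/(r+1))$ in every coordinate. Move every face of every cube inward by $\tau$. Each coordinate of a point is within $\tau$ of at most one of the $r+1$ grids. Hence the $r+1$ families of shrunken cubes cover $\mathbb R^r$.

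Fix a family, and let $C_1,\dots,C_q$ be its cubes that meet $\mathcal X$. Discard the family if there are none. The cubes are at distance at least $2\tau$ from each other. Choose $K_j\in\mathcal S$ stabilizing the closed $\tau$-neighborhood of $C_j$, and consider
$$\xi\ge0,\quad \sum_j\xi_j=1,\quad \xi_j\,{\rm dist}(p,C_j)<\delta\ \ (1\le j\le q),\qquad K=\sum_j\xi_jK_j.$$
Each distance is a maximum of finitely many affine functions of $p$, so the constraints have the required form. If $p\in C_j$, then $\xi=e_j$ is feasible.

Conversely, let $\delta\le\tau/q$, and let $\xi$ be feasible for any plant $p$. Some $\xi_j$ is at least $1/q$, so ${\rm dist}(p,C_j)<\tau$. Every other cube is then at distance at least $\tau$, so $\xi_l<\delta/\tau$ for $l\ne j$. Thus $K=K_j+O(\delta)$ uniformly. By compactness of the neighborhoods, $K$ stabilizes $p$ once $\delta$ is small enough. ∎

The programs in Theorem 3 can be very large, and they do not use the usual change of variables. With that change of variables, exponentially many programs are needed.

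**Theorem 4.** For every graph, $2^{m_5}\le\nu_{\rm lin}(\mathcal P_{\rm sel})\le2^{|\mathcal E|}$. More precisely, $\mathcal P_{\rm sel}$ contains $2^{m_5}$ plants, with a common matrix $A$ and entries in $\{0,\pm4\}$, no two of which are solved by the same linearizing design.

*Proof.* A selection is determined by the edges it uses, and each LMI (2) is a linearizing design. This gives the upper bound.

For the lower bound, let $(A,B)$ be the switch plant with $m_5$ uncoupled blocks $4\Gamma$. By (5), the trace and determinant of a Schur block $4\Gamma D_s$ give
$$|\theta_s^++\theta_s^--1|<\tfrac34,\qquad|\theta_s^+\theta_s^-|<\tfrac1{64}. \tag{10}$$
If $\theta_s^+=\theta_s^-$, the first inequality makes both exceed $1/8$, contradicting the second. Hence the sign of $\theta_s^+-\theta_s^-$ is constant along every path in $\mathcal K_{\rm all}(A,B)$.

For a setting $\sigma$, let $\Pi^\sigma$ be the diagonal zero-one matrix that deletes the inputs adjacent to open gates. By Lemma 4(b), $(A,B\Pi^\sigma)\in\mathcal P_{\rm sel}$. If $K$ stabilizes this plant, then $\Pi^\sigma K$ stabilizes $(A,B)$ and has $\theta=1$ at the gates open in $\sigma$. By (10), it has $|\theta|<1/64$ at the other gates. Its signs therefore determine $\sigma$.

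Suppose that $(G_0,Z_0,Y_0)$ and $(G_1,Z_1,Y_1)$, in the same design $\mathcal L$, solve the plants for $\sigma$ and $\sigma'$. By symmetry and convexity, $(G_0,0,Y_0)$ and $(G_1,0,Y_1)$ also lie in $\mathcal L$. For $t\in[0,1]$, put $G_t=(1-t)G_0+tG_1$ and define $Y_t$ likewise. Then
$$(G_t,(1-t)Z_0,Y_t)\in\mathcal L,\qquad (G_t,tZ_1,Y_t)\in\mathcal L.$$
Deleting rows preserves $\mathcal S$, so
$$K_t=\big((1-t)\Pi^\sigma Z_0+t\,\Pi^{\sigma'}Z_1\big)G_t^{-1}\in\mathcal S.$$
Furthermore, $A+BK_t=Y_tG_t^{-1}$ is Schur. Thus $K_t$ is a path in $\mathcal K_{\rm all}(A,B)$. Its endpoints have the same signs, so $\sigma=\sigma'$. ∎

These bounds give the orders of growth on sparse graphs.

**Corollary 2.** Fix $\Delta\ge2$. For connected graphs of maximum degree at most $\Delta$, as $N\to\infty$, each of $\nu(\mathcal P_{\rm sel})$, $\nu(\hat{\mathcal P})$ and $\nu(\mathcal P_{\rm all})$ is $\Theta(N^2)$. In addition,
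$$\nu_{\rm lin}(\hat{\mathcal P})\ge\nu_{\rm lin}(\mathcal P_{\rm sel})=2^{\Theta(N)}.$$
The constants depend only on $\Delta$.

*Proof.* A ball of radius $9$ has at most $\Delta^{10}$ nodes. If $N>\Delta^{10}$, every node starts a shortest path with five nodes, and such a path is induced. Greedily choose at least $N/\Delta^{10}$ starting nodes at mutual distance at least $10$. Their paths are separated, so $m_5\ge N/\Delta^{10}$. Also $|\mathcal E|\le\Delta N/2$. Apply Lemma 1 and Theorems 2–4. ∎

**Remark 1.** The experiments in [1] use chains of $l$ complete groups. Such a graph contains an induced path with $l$ nodes, so $m_5\ge\lfloor(l+1)/6\rfloor$. Recovering the feasibility of (3) for all plants on these graphs takes $\Omega(l^2)$ convex designs, or $2^{\Omega(l)}$ linearizing designs.

**Remark 2.** The plants in Theorems 1 and 4 couple only agents at distance at most two, and their entries are bounded independently of $N$. The plants in Theorem 2 have long-range couplings and large entries. Theorems 1 and 2 also use the strictness of the plant-dependent inequality, whereas Theorem 4 needs no strictness.

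## V. APPLICATION TO $H_\infty$ CONTROL

Fix the disturbance and performance matrices, and treat the $H_\infty$ bound $\gamma$ as a decision variable. A synthesis program then returns, in particular, a stabilizing gain. The lower bounds therefore exclude every finite performance ratio.

**Corollary 3.** Consider fewer than $\nu(\mathcal P_{\rm sel})$ such programs that are convex designs, or fewer than $\nu_{\rm lin}(\mathcal P_{\rm sel})$ that are linearizing designs. There is a plant for which none is feasible for any $\gamma$, although the bounded real LMI with $Q,Z\in\mathcal S_\pi$ is feasible for some $\pi$ and some finite $\gamma$.

*Proof.* Some $p\in\mathcal P_{\rm sel}$ is solved by none of the programs. Up to sign and congruence, the leading block of the bounded real LMI is (2). The complementary block is $-\gamma I$ plus a constant matrix. A solution of (2) therefore satisfies it for large $\gamma$, by a Schur complement. ∎

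## VI. EXAMPLE

On the path $1-2-3-4-5$, take
$$A=4\begin{bmatrix}0&0&0&0&0\\0&-1&1&0&0\\0&-1&1&-1&0\\0&0&1&-1&0\\0&0&0&0&0\end{bmatrix},\qquad B=Ae_4e_5^\top.$$
The feedback $u_5=-x_4$ is deadbeat. Along the closed loop, the function
$$x_1^2+273(x_3-x_2)^2+17x_3^2+x_4^2+x_5^2$$
decreases in each step by $x_1^2+(x_3-x_2)^2+x_3^2+x_4^2+x_5^2$. Thus (2) is feasible for the selection $\{1\},\{2,3\},\{4,5\}$, and (3) is feasible on the full path.

This plant and its mirror image are the two plants of Theorem 4. Condition (4) is invariant under reversal of the path, so it solves both or neither. By Lemma 1 and Theorem 4, it solves neither. It becomes feasible for the displayed plant once the links $\{1,2\}$ and $\{3,4\}$ are removed.

## VII. CONCLUSION

For scalar agents and static gains, the nonconvex condition of [1] can be replaced by one convex design without losing any plant only when the graph is a disjoint union of cliques. On connected graphs of bounded degree, covering even the clique selections takes $\Theta(N^2)$ convex designs, or $2^{\Theta(N)}$ linearizing designs. The optimal constants remain open, as does whether the quadratic bound persists for plants with bounded norm and a uniform stability margin.

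## APPENDIX: PROOF OF LEMMA 1

Let $\bar E={\rm blkdiag}(E,E)$, whose range is $\ker W$. By Finsler's lemma, a symmetric matrix $X$ satisfies $X+\rho W\succ0$ for some $\rho$ exactly when $\bar E^\top X\bar E\succ0$.

*Condition (4) is a convex design.* Its only plant-dependent constraint is the strict LMI $\Psi+\rho W\succ0$. The gain is a continuous function of the feasible variables.

*Condition (4) is a linearizing design.* Put $G=E^+\tilde GE$ and $Z=E^+\tilde ZE$. The positive semidefinite matrix $\tilde G^\top U+U\tilde G-\eta U$ has zero quadratic form on the range of $E$, so it annihilates that range. Hence $U\tilde GE=0$, that is, $\tilde GE=EG$. The recovered gain is therefore $E^+\tilde Z\tilde G^{-1}E=ZG^{-1}$.

Eliminating $\rho$ from the first inequality of (4) gives
$$\begin{bmatrix}E^\top(\tilde G+\tilde G^\top-\tilde Q)E&\ast\\E^\top E\,Y&E^\top\tilde QE\end{bmatrix}\succ0 \tag{11}$$
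with $Y=AG+BZ$. Now regard $Y$ as free. Let $\mathcal L$ be the set of triples $(G,Z,Y)$ arising from (11) and the plant-independent constraints of (4). This set is convex and invariant under $Z\mapsto-Z$.

The upper left block of (11) gives $E^\top EG+G^\top E^\top E\succ0$, so $G$ is nonsingular. Each triple thus comes from a solution of (4) for the plant $(YG^{-1},0)$. By [1, Theorem 1], $ZG^{-1}\in\mathcal S$ and $YG^{-1}$ is Schur.

*The inclusions.* The inclusion $\hat{\mathcal P}\subset\mathcal P_{\rm all}$ is part of [1, Lemma 6]. For the other, we use the clique-wise factorizations of [1], [2]. Let $K\in\mathcal S_\pi$ have a Lyapunov matrix $P\in\mathcal S_\pi$.

Choose $\varepsilon>0$ with $P-\varepsilon E^\top E\succ0$. Place each $\pi$-block of this matrix in one maximal clique containing it, and add $\varepsilon I$. This gives a clique-wise block-diagonal $\tilde P\succ0$ with $E^\top\tilde PE=P$. Similarly, assign each nonzero entry of $E^\top EK$ to a maximal clique containing its row and column. This gives a block-diagonal $\tilde K$ with $E^+\tilde KE=K$.

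Set $\tilde G=\tilde Q=\tilde P^{-1}$ and $\tilde Z=\tilde K\tilde G$. Since $(\tilde A+\tilde B\tilde K)E=E(A+BK)$,
$$\bar E^\top\tilde H^{-\top}\Psi\tilde H^{-1}\bar E=\begin{bmatrix}P&\ast\\P(A+BK)&P\end{bmatrix}\succ0.$$
Finsler's lemma, followed by congruence with $\tilde H$, gives (3). ∎
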